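\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Asymptotically Time-Optimal Decentralized Goal Assignment in Free Space with Arbitrarily Small Clearance and Near-Contact Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much time a team of interchangeable robots loses because its members must avoid one another and can communicate only at short range. The robots are balls with maximum speed one in obstacle-free $\R^d$, $d\ge2$. Each initially knows a single goal, at distance at most $D$. They share a coordinate frame, a clock and the bound $D$, and a connected group can pool its information without delay. For a fixed but arbitrary $\varepsilon>0$, the spacing of the starts, the spacing of the goals and the communication range need only be $1+\varepsilon$ robot diameters. We construct a deterministic goal-swapping policy that is collision-free and fills all goals by time $D+o(D)$, for every such instance and uniformly in the number of robots. This is optimal to first order in the worst case. The guarantee is impossible without goal swaps, even for a central planner, and in the plane it is impossible for $\varepsilon=0$. The policy obtains long-range warning from short-range communication by surrounding dense groups with sparse relay robots, which travel on reserved trajectories and arrive on time themselves.
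\end{abstract}

\section{Introduction}

When it does not matter which robot reaches which goal, assignment and motion planning help each other. Turpin, Michael and Kumar \cite{CAPT} showed that the assignment of least total squared distance gives collision-free straight trajectories if starts and goals are spaced by more than $\sqrt2$ robot diameters. Computing this assignment requires global information. Panagou, Turpin and Kumar \cite{PTK} therefore let the robots start from an arbitrary assignment and revise it whenever some of them become connected. They combine the revisions with an avoidance controller, and study safety and almost global convergence of the resulting switched system. Their analysis does not bound the completion time. In particular, it leaves open whether the delays caused by encounters accumulate in a large, dense team.

Related work treats parts of this question. Assignment under limited communication has been analyzed for point robots \cite{SmithBullo,YCV}. For discs, Dergachev and Yakovlev \cite{DY} prove completeness of a goal-exchange rule, assuming that the underlying controller is safe and makes progress. On graphs there are complete swapping algorithms \cite{WangRubenstein,TSWAP,TPSWAP} and distance-optimal schedules \cite{YuLaValle}. Their time bounds, where available, grow with the number of agents. With central control, Demaine \emph{et al.} \cite{Demaine} move well-separated discs in time $O(D)$, where $D$ is the largest displacement, and show that $N$ tightly packed labeled discs can need $\Omega(N^{1/4})$ times longer than $D$. Centralized methods have also been developed for minimum-time straight motion \cite{CATORA} and for small separations among obstacles \cite{Farhana}. None of these results gives a decentralized policy for discs whose completion time is independent of the team size.

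\subsection{Overview and Contributions}

We keep the single-integrator agents, the arbitrary initial assignment and the decision making within connected groups of \cite{PTK}. We add a speed limit, and we allow the agents memory, a common clock and a common bound $D$ on their initial distances to the goals. We seek a policy that:
\begin{itemize}
\item[($P_1$)] is safe and fills all goals from every admissible initial condition, however small the fixed clearance;
\item[($P_2$)] takes, to first order, the time $D$ that non-interacting points need in the worst case.
\end{itemize}

\textit{Contribution 1:} Theorem~\ref{main} gives such a policy. Measured in robot diameters, its completion time is $D+O((1+D)^{24/25})$ for any number of agents, and the communication range may be arbitrarily close to contact.

The difficulty is that an agent at full speed gets almost no warning of an encounter. It may have order $D$ encounters, so a fixed loss at each of them would violate ($P_2$). Relays can provide earlier warning, but relays are themselves robots that must avoid collisions and arrive on time. We resolve this by organizing nearly all agents into \emph{squads}, each consisting of a dense core and a sparse, much wider set of scouts. Overlapping scouts connect the squads long before their cores can meet, and connected squads exchange whole lists of goals. The scouts use trajectories from a fixed, mutually safe family. The cores can avoid \emph{all} trajectories of this family at a negligible cost in time, so they need not know which ones are occupied.

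\textit{Contribution 2:} We show that the leading term cannot be improved, even on instances that a central planner solves in constant time. We also show that goal swaps are necessary and that, in the plane, so is positive clearance. On the obstacle-free grid, the reassignment rule alone completes the task in at most $D$ steps, without knowledge of $D$.

Several ingredients come from elsewhere. The reassignment rule applies a theorem of Pl\"unnecke from additive number theory \cite{Plunnecke,Petridis}. It is a lattice counterpart of McCann's displacement convexity \cite{McCann}, and is related to the routing theorem of Lehman and Ron \cite{LehmanRon}. Our regularity estimate is a discrete form of the Monge--Mather shortening argument \cite[Ch.~8]{Villani}. Network flows \cite{YuFlow}, parallel rearrangement in tiles \cite{Demaine}, displacing robots to clear a passage \cite{Farhana}, and reserved traffic slots \cite{Tachet} are established techniques.

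The paper is organized as follows. Section~\ref{s:problem} states the model and the main theorem, and Section~\ref{s:notions} recalls Pl\"unnecke's theorem. Sections~\ref{s:assign} and~\ref{s:avoid} develop goal assignment and collision avoidance, which Section~\ref{s:policy} combines into the policy. Section~\ref{s:limits} gives the lower bounds and Section~\ref{s:end} concludes.

\section{Problem Formulation}\label{s:problem}

Consider $N$ agents in $\R^d$, $d\ge2$, with dynamics
\[
\dot r_i=u_i,\qquad \|u_i\|\le1,
\]
and $N$ distinct goals $g_1,\dots,g_N$. A set is \emph{$h$-separated} if its points have pairwise distance at least $h$. A motion is \emph{safe} if the positions are $d_s$-separated at all times, where $d_s$ is the robot diameter. The task is \emph{complete by time $T$} if the set of positions equals the set of goals for all $t\ge T$.

\begin{assumption}\label{a1}
For some $\varepsilon\in(0,1]$, the initial positions are $(1+\varepsilon)d_s$-separated, the goals are $(1+\varepsilon)d_s$-separated, and the communication range is $R_c\ge(1+\varepsilon)d_s$.
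\end{assumption}

\begin{assumption}\label{a2}
Agent $i$ initially knows $g_i$, the parameters $d,d_s,\varepsilon$, and a common number $D\ge\max_j\|r_j(0)-g_j\|$. It has memory, a common clock, and access to its own position in a common frame.
\end{assumption}

\begin{assumption}\label{a3}
Join two agents if their distance is at most $R_c$. Agents in one connected component of this graph can exchange arbitrary data without delay. There is no other communication or sensing.
\end{assumption}

The agents have no identifiers and do not know $N$ or the other goals. No separation between a start and a goal is required.

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3} there is a deterministic policy, identical for all agents, under which the motion is safe and the task is complete by time
\[
D+C\,d_s\,(1+D/d_s)^{24/25}.
\]
The constant $C$ depends only on $d$ and $\varepsilon$.
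\end{theorem}

\begin{remark}
If the team is initially connected, it can first compute the assignment that minimizes the largest distance, and use this minimum $D^*$ in place of $D$. No motion takes less than $D^*$. In this case the policy is optimal to first order on each instance, and no bound has to be supplied in advance.
\end{remark}

Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$ and $\varepsilon$. Configurations are unlabeled sets. Two of them are \emph{matched within $w$} if some bijection between them moves no point farther than $w$. All choices below are made by fixed deterministic rules, so agents with the same data compute the same plan.

\section{Notions from the Theory of Commutative Graphs}\label{s:notions}

Let $H$ be a finite directed graph with layers $V_0,\dots,V_n$, each edge leading from one layer to the next. It is \emph{commutative} if the following holds both in $H$ and in $H$ with its edges reversed: for every edge $u\to v$ and all distinct successors $w_1,\dots,w_m$ of $v$, there are distinct vertices $v_1,\dots,v_m$ with $u\to v_i\to w_i$.

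\begin{theorem}[Pl\"unnecke; see Proposition 3.1 of \cite{Petridis}]\label{plu}
Let $H$ be commutative. If at least $|Z|$ vertices of $V_n$ are reachable from every set $Z\subseteq V_0$, then $H$ contains $|V_0|$ vertex-disjoint paths from $V_0$ to $V_n$.
\end{theorem}

We also use duality for the assignment problem, integrality of network flows, and K\H{o}nig's theorem that the edges of a bipartite multigraph of maximum degree at most $M$ split into $M$ matchings. Finally, we need an elementary \emph{rounding property}. For $\Delta\in\Z^d$ and an integer $m\ge1$, the successive differences of $\lfloor j\Delta/m\rfloor$, $0\le j\le m$, are $m$ integer vectors with sum $\Delta$, each within $\sqrt d$ of $\Delta/m$.

\section{The Goal Assignment Policy}\label{s:assign}

\subsection{Reassignment on a Lattice}

Let $\Gamma$ be an abelian group, $B\subset\Gamma$ a finite set of steps, and $\gamma:B\to\R$ a cost. Given lists $x_1,\dots,x_N$ and $y_1,\dots,y_N$ in $\Gamma$, an \emph{$n$-step plan} consists of $N$ walks, each with $n\ge1$ steps in $B$, from $x_i$ to $y_{\pi(i)}$ for some permutation $\pi$. Its cost is the sum of the costs of all steps. The walks are allowed to meet.

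\begin{lemma}\label{lattice}
Suppose that no element occurs more than $K$ times in either list, and that an $n$-step plan exists. Then some $n$-step plan of minimum cost has at most $K$ walks at any element at any time.
\end{lemma}

\begin{IEEEproof}
Pass to the group $\Gamma\times\Z_K$ with steps $B\times\Z_K$ and a cost that ignores the second coordinate. Giving repeated entries different second coordinates reduces the claim to $K=1$.

By assignment duality there are numbers $\phi(x_i)$, $\psi(y_j)$ such that every $n$-step walk from $x_i$ to $y_j$ costs at least $\psi(y_j)-\phi(x_i)$, and the minimum cost of a plan is $\sum\psi-\sum\phi$. Call a walk \emph{tight} if it attains its bound. A plan has minimum cost exactly when all its walks are tight. Let $H$ be the union of all tight walks, drawn in $\Gamma\times\{0,\dots,n\}$.

If two tight walks meet, exchanging their tails preserves both the sum of their costs and the sum of their bounds. The two new walks are therefore tight. By induction along the path, every path of $H$ from the first layer to the last is tight.

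Any path $u\to v\to w$ of $H$ thus extends to a tight walk. Reversing the order of these two steps gives a tight walk through $u+w-v$. This expression is injective in $w$ and in $u$, so $H$ is commutative. A plan of minimum cost verifies the reachability hypothesis of Theorem~\ref{plu}. The disjoint paths given by that theorem form the required plan.
\end{IEEEproof}

The lemma already settles the grid version of our problem. There, agents occupy distinct vertices of $\Z^d$ and hold distinct goals. In each synchronous step they wait or move to a neighbor, without sharing a vertex or trading places.

\begin{corollary}\label{grid}
On $\Z^d$, let agents be joined at graph distance at most two, and let connected groups share their data at each step. Some decentralized policy completes the task in at most $\max_i\|r_i(0)-g_i\|_1$ steps, without knowing this number.
\end{corollary}

\begin{IEEEproof}
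Each group finds the least $n$ for which its positions and goals can be matched within graph distance $n$. If $n=0$, it adopts this matching and waits. Otherwise it applies Lemma~\ref{lattice} with $K=1$, $\gamma=0$ and $B=\{0,\pm e_1,\dots,\pm e_d\}$. Each agent adopts the goal at the end of its walk and takes the first step. Two agents that would trade places wait and trade goals instead. Different groups are too far apart to conflict. The largest distance to a held goal drops by at least one per step until it is zero.
\end{IEEEproof}

\subsection{Aligning the Velocities of Neighbors}

In continuous space, tightly packed neighbors can travel at full speed if their velocities nearly agree. We obtain such velocities by splitting each agent into many virtual particles. The \emph{cell} of $z\in\Z^d$ is $z+[-\frac12,\frac12)^d$, and we identify it with its center $z$.

\begin{lemma}\label{fluid}
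Let $z_1,\dots,z_N$ and $z'_1,\dots,z'_N$ be lists of cells, each containing no cell more than $M$ times. Let $n$ be an integer with $\|z_i-z_i'\|\le n-1$ for all $i$. There are an integer $q$ and $Nq^d$ particles $w:\{0,\dots,n\}\to\R^d$ such that:
\begin{enumerate}
\item[(a)] At time $0$, a cell holds $q^d$ particles for each of its occurrences in the first list. The same holds at time $n$ for the second list. No cell ever holds more than $Mq^d$ particles.
\item[(b)] The mean velocity $v_w=(w(n)-w(0))/n$ has norm at most one, and every step of $w$ is within $1/n$ of $v_w$.
\item[(c)] If $s=\min(t,n-t)\ge1$, then any two particles satisfy
\[
\|v_w-v_{w'}\|\le5\sqrt{(1+\|w(t)-w'(t)\|)/s}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $q=12dn^2$ and $\eta=\sqrt d/q\le1/(12n^2)$. Let $\Gamma=q^{-1}\Z^d$, let $B$ be its intersection with the closed unit ball, and let $\gamma(u)=\|u\|^2$. Replace each entry of the lists by the $q^d$ points of $\Gamma$ in that cell. By the rounding property in $\Gamma$, each $z_i'-z_i$ is a sum of $n$ steps of norm at most $1-1/n+\eta\le1$. Hence a plan exists. Lemma~\ref{lattice} with $K=M$ gives a plan of minimum cost that satisfies (a).

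We use the following exchange argument. Let $\|u\|,\|v\|\le1$ and $A=(\|u\|^2+\|v\|^2)/2$. Suppose that some steps of the plan, of mean cost at least $A$, can be replaced by equally many vectors of $\Gamma$ within $\xi$ of $(u+v)/2$, so that the walks still join the two lists. Then
\begin{equation}\label{exchange}
\|u-v\|^2\le12\xi.
\end{equation}
This is trivial for $\xi>1$. For $\xi\le1$, each new vector has squared norm at most $A-\|u-v\|^2/4+3\xi$. If \eqref{exchange} failed, this would be less than $A\le1$. The new vectors would then belong to $B$ and give a cheaper plan.

Any two steps $u,v$ of one walk can be replaced by two vectors with the same sum, each within $\eta$ of their mean. So they differ by at most $\sqrt{12\eta}\le1/n$, which proves (b).

For (c), put $\rho=\|w(t)-w'(t)\|$ and let $u,v$ be the mean steps of $w,w'$ on $[t-s,t+s]$. By convexity, the $4s$ steps in question have mean cost at least $A$. Replace them by rounded straight walks from $w(t-s)$ to $w'(t+s)$ and from $w'(t-s)$ to $w(t+s)$. The new displacements are $s(u+v)\pm(\mu'-\mu)$, where $\mu=(w(t-s)+w(t+s))/2$ and $\mu'$ is defined likewise. By (b), $\|\mu-w(t)\|\le s/n\le1/2$, and the same holds for $w'$. Thus \eqref{exchange} applies with
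\[
\xi=(1+\rho)/(2s)+\eta\le(1+\rho)/s.
\]
Since $u,v$ are within $1/n$ of $v_w,v_{w'}$ and $2/n\le s^{-1/2}$, (c) follows.
\end{IEEEproof}

\section{Collision Avoidance Policy}\label{s:avoid}

\subsection{Elementary Maneuvers}

Put $\theta=\sqrt{1+\varepsilon}<2$. Rescale length and time by the same factor so that $d_s$ becomes $\sigma=1/(\theta\nu)$, where $\nu$ is the least positive integer for which
\[
\beta:=\frac1{2\theta}+2\sigma\le\frac12-10\sigma .
\]
Starts and goals are then $\theta^2\sigma$-separated, and $R_c\ge\theta^2\sigma$.

The \emph{box} of cell $z$ is $z+[-\beta,\beta]^d$. A configuration is \emph{boxed} if it is $\sigma$-separated and lies in the boxes. It is \emph{loose} if it is $\theta\sigma$-separated.

Let $M_0$ be the largest size of a $\theta^2\sigma$-separated subset of a cell. Take such a subset of cell $0$, scale it by $1/\theta$, and add the point $\beta e_1$. This gives a loose subset $P$ of the box with
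\[
M:=|P|=M_0+1.
\]
The points of $\Z^d+P$ are the \emph{sites}. Every set of sites is both loose and boxed. Let $P^*$ be a largest $\sigma$-separated subset of the box of cell $0$, and let $M^*=|P^*|$. Partition the cells into cubes of side $M^*$, aligned with cell $0$, and call these \emph{districts}. A \emph{block} is a cube made of whole districts.

The space between the boxes contains a system of roads. In cell $z$ it includes the surface $\|x-z\|_\infty=\frac12-5\sigma$, which is connected because $d\ge2$. The surfaces of face-adjacent cells are linked along the line through their centers. Each cell has two parking places,
\[
z\pm(\tfrac12-2\sigma)(1,\dots,1),
\]
called its \emph{depot} ($+$) and its \emph{berth} ($-$). Each is joined to the nearest corner of the surface by a diagonal segment. An agent on the roads stays at least $3\sigma$ from every parking place whose segment it does not enter. It also stays at least $3\sigma$ from the boxes, even if these are enlarged by $2\sigma$ on every side.

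\emph{Contraction.} Every agent $x$ moves through $(1-s)x+sz$, $0\le s\le1-1/\theta$, where $z$ is its cell. For agents $x,x'$ in cells $z,z'$, no coordinate of $z-z'$ has sign opposite to that of $x-x'$. Their distance therefore stays at least $(1-s)\|x-x'\|$. So contraction safely turns a loose configuration into a boxed one. \emph{Expansion} is its time reversal.

\emph{Extraction.} Partition each cell, in the same way, into finitely many half-open cubes of side $\delta<\sigma/\sqrt d$. Each holds at most one agent. Fix one such cube $\prod_l[a_l,a_l+\delta)$. Every agent in the box moves linearly by $2\sigma s$, where $s_l$ is $-1$, $0$ or $1$ according as its $l$-th coordinate is below, in or above $[a_l,a_l+\delta)$. No distance within the box decreases. The agent in the chosen cube, if there is one, then moves parallel to $e_2$ until $x_2=a_2+\delta+\sigma$, and parallel to $e_1$ until it reaches the road. During the first leg, every other agent differs from it by at least $\sigma$ in a coordinate with $s_l\neq0$. During the second leg, all differ from it by at least $\sigma$ in $x_2$. The other agents then move back.

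Extraction requires no communication once the small cube is agreed on, and the path of the extracted agent depends only on its own position. The time reversal, \emph{insertion}, places an agent at any point of a box that is at least $\sigma$ from its occupants. Each of these maneuvers takes time $O(1)$ within the speed limit.

\begin{lemma}\label{short}
Let $X,Y$ be finite boxed configurations matched within $w$. Then $X$ can be moved safely to $Y$ in a time that depends only on $w,d,\varepsilon$, staying at least $\sigma$ from all berths. If $X$ and $Y$ lie in a block, the motion stays at least $\sigma$ inside that block.
\end{lemma}

\begin{IEEEproof}
First, the agents within every box can be rearranged at will in time $O(1)$. All districts work in parallel and treat their cells one at a time. The at most $M^*$ agents of a cell are extracted one by one, parked on different depots of the district, and inserted at their new positions. We use this to put all agents on $\Z^d+P^*$, and again at the end to reach $Y$. It remains to give each cell the right number of agents.

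Let cell $z$ hold $n_z$ points of $X$ and $n'_z$ points of $Y$. Form a bipartite multigraph with one edge $z\to z'$ for each agent, from its cell to the cell of its partner in $Y$. At each cell involved, add $M^*-\max(n_z,n_z')$ dummy edges $z\to z$. Split the edges into $M^*$ matchings and process them in turn. For a given matching, first extract the agents of all its non-dummy edges to the depots of their cells. Then take each along the roads to $z'$ and insert it at a free point of $z'+P^*$.

We check that such a point exists. If $n_z\ge n_z'$, every matching has an edge leaving $z$. Each real arrival at $z$ is then accompanied by a real departure, so the number of agents there never increases. If $n_z<n_z'$, every matching has an edge entering $z$. The number then never decreases from one matching to the next, and ends at $n'_z$. In both cases it is at most $M^*$ after each matching.

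Route each trip inside the smallest rectangle of cells containing $z$ and $z'$. Schedule the trips by the residue of $z$ modulo a sufficiently large integer depending on $w$ and $d$. Simultaneous trips then use disjoint sets of cells, and all claims follow.
\end{IEEEproof}

The next lemma accommodates bystanders who know nothing about the other agents.

\begin{lemma}\label{bystander}
Let $X,Y$ be finite and matched within $w$. Let $Z$ be a possibly infinite set, disjoint from both, with at most one point per cell. Suppose that $X\cup Z$ and $Y\cup Z$ are loose. There is a safe motion, of duration depending only on $w,d,\varepsilon$, that takes $X$ to $Y$ and returns each point of $Z$ to its place. The trajectory of a point of $Z$ depends only on that point and on $w,d,\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Contract, and extract each point of $Z$ to the berth of its cell. Move the contraction of $X$ to that of $Y$ by Lemma~\ref{short}. Then reverse the extractions and expand. Give each stage a fixed duration, waiting where necessary.
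\end{IEEEproof}

\subsection{Regrouping with Near-Contact Communication}

\begin{lemma}\label{regroup}
Fix a partition of space into blocks of side $r$. Starting from any loose configuration, the agents can carry out the following decentralized procedure in a fixed time $O(r)$. Every agent learns the positions and memories of all agents in its block. From these data the agents of each block choose a set of equally many new positions in the block, and move there. The procedure is safe whenever the union of the chosen sets is loose.
\end{lemma}

\begin{IEEEproof}
All agents contract. To \emph{visit} a depot, an agent follows the roads until it is at distance $\sigma<R_c$ from it. If the depot is occupied, the two agents share their data and the visitor returns to where it came from. Otherwise the visitor takes the depot.

Go through the small cubes used for extraction in a fixed order, simultaneously in all cells. The agent in the current cube, if any, is extracted and visits the depot of its cell. The others stay displaced until the time allotted to the visit is over. After time $O(1)$, the depot of each nonempty cell holds an agent that knows the data of the whole cell.

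Next consider each row of the block parallel to $e_1$. For $i=r,r-1,\dots,2$ in turn, the agent on the $i$-th depot, if any, visits the $(i-1)$-th depot. The first depot of each nonempty row then holds all data of that row. Repeat among these first cells in direction $e_2$, and so on. After time $O(r)$, one agent knows the data of the whole block.

Now every agent retraces its trajectory backwards to its contracted position. The same meetings take place in the opposite order, so the complete data reach every agent.

Let $X$ be the present configuration of the block and $Y$ the contraction of the chosen set. Apply Lemma~\ref{lattice} to their lists of cells with $n=r$, $K=M^*$, $B=\{-1,0,1\}^d$ and $\gamma(u)=\|u\|_1$. A walk of minimum cost is monotone in each coordinate, so it stays in the block. Represent the cell occupancies at intermediate times by subsets of $\Z^d+P^*$. This gives a sequence of boxed configurations from $X$ to $Y$, consecutive ones being matched within $2\sqrt d$. Apply Lemma~\ref{short} $r$ times.

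Between contraction and this point, all agents remain at least $\sigma$ inside their own blocks. Finally, all blocks expand simultaneously.
\end{IEEEproof}

We call this procedure a \emph{regrouping}. Since the agents of a block hold the same data, they can also redistribute their goals and roles among the new positions in any way.

\subsection{Moving a Dense Group at Almost Full Speed}

For integers $n,\tau\ge1$, an \emph{$(n,\tau)$-family of slots} is a family of uniform motions $o+tv$, $0\le t\le n$, with $\|v\|\le1$. They must begin and end on berths and remain pairwise more than $4\tau+2\sqrt d$ apart.

\begin{lemma}\label{transport}
There is a duration
\[
T(n,\tau)=n+O(\sqrt n+n/\tau)
\]
with the following property. Each slot of an $(n,\tau)$-family has a trajectory of this duration from $o$ to $o+nv$, called its \emph{ride}, that depends only on $o,v,n,\tau$. For any finite sets of sites $X,Y$ whose lists of cells are matched within $n-1$, there is a motion from $X$ to $Y$ of the same duration that is safe together with all the rides. All speeds are at most one.
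\end{lemma}

\begin{IEEEproof}
\emph{Schedule.} Put $c=\sigma/(9d)$ and $t_0=0$. While $t_i<n$, set $s_i=\min(t_i,n-t_i)$ and
\[
\ell_i=\max\{1,\min(\tau,\lfloor c\sqrt{s_i}\rfloor)\},\qquad t_{i+1}=t_i+\ell_i .
\]
The sequence ends at some $t_I=n$. At most $n/\tau$ intervals have length $\tau$. Of the others, those with $2^j\le s_i<2^{j+1}$ have length at least $c2^{j/2}/2$, so there are $O(2^{j/2})$ of them. Hence $I=O(\sqrt n+n/\tau)$. The schedule does not depend on $X$ or $Y$.

\emph{Occupancies.} Take the particles of Lemma~\ref{fluid}. Form a network with nodes $(z,i)$ of capacity $M$. Include an arc $(z,i)\to(z',i+1)$ whenever some particle is in cell $z$ at time $t_i$ and in cell $z'$ at time $t_{i+1}$. With weight $q^{-d}$ each, the particles give a feasible flow whose supplies and demands are the cell occupancies of $X$ and $Y$. So an integral feasible flow exists. Choose sets of sites $X=X_0,X_1,\dots,X_I=Y$ that realize its occupancies.

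\emph{Velocities.} Fix $i<I$. For each cell $z$ occupied by $X_i$, let $v_z$ be the mean velocity of some particle in $z$ at time $t_i$. If $c\sqrt{s_i}<1$, take $v_z=0$ instead. We claim that
\begin{align}
\|z'-z-\ell_iv_z\|&=O(1),\label{track}\\
\ell_i\|v_z-v_y\|&\le\sigma\|z-y\|_\infty\label{shear}
\end{align}
for all arcs $(z,i)\to(z',i+1)$ leaving an occupied cell, and all distinct occupied cells $z,y$.

If $c\sqrt{s_i}<1$, then $\ell_i=1$ and both claims are clear. Otherwise $\ell_i\le c\sqrt{s_i}$. Then \eqref{track} follows from Lemma~\ref{fluid}(b) and (c), applied to a particle that defines the arc. For \eqref{shear}, put $\rho=\|z-y\|_\infty\ge1$. The two chosen particles are within $\sqrt d(\rho+1)$ of each other, so (c) bounds the left side by $5c(3\sqrt d\,\rho)^{1/2}\le\sigma\rho$.

\emph{Cruising.} For time $\ell_i$, we translate the contents of each occupied cell $z$ with velocity $v_z$, while the slots advance from $t_i$ to $t_{i+1}$. Before doing so we make room for the slots.

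At most one slot comes within $\sqrt d$ of the moving center of $z$, since two such slots would be within $2\sqrt d+4\tau$ of each other at time $t_i$. In the frame of the moving center, this slot traces a segment or a point. As $d\ge2$, its path lies in a hyperplane. Displace the agents of the cell by $2\sigma$ away from this hyperplane, sending those on it to a common side. Denote the modified configuration by $X_i'$.

During the cruise from $X'_i$, the agents and slots together are always loose. Indeed, distances within a cell have not decreased. Each agent stays at least $2\sigma$ from the slot just considered, and at least $\sqrt d/2$ from all other slots. Each agent also stays within $\frac12-8\sigma$ of its moving center in the maximum norm. By \eqref{shear}, agents of different cells therefore stay at distance at least $(1-\sigma)\rho-(1-16\sigma)\ge15\sigma$.

\emph{Joining the cruises.} By \eqref{track}, the configuration at the end of cruise $i$ is matched within a fixed constant $w_0$ to $X'_{i+1}$, or to $Y$ after the last cruise. The same holds for $X$ and $X_0'$. Make these $I+1$ transitions by Lemma~\ref{bystander} with $w=w_0$, taking $Z$ to be the current slot positions. Its hypotheses hold at the very beginning and end because the slots are then on berths.

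The total duration is $n+O(I)$. Each slot alternates between straight motion and closed paths that do not depend on $X$ or $Y$. This defines its ride.
\end{IEEEproof}

\section{The Decentralized Policy}\label{s:policy}

\subsection{Zones and Reserved Slots}

We may assume that $D$ exceeds a large constant, since enlarging $D$ to that constant only affects $C$ in Theorem~\ref{main}. Set
\[
k=\lfloor D^{1/25}\rfloor,\qquad p=C_1k^4,
\]
where the constant $C_1$ is a sufficiently large multiple of $M^*$. Let $b$ be the least multiple of $p$ with $b\ge D/k^2$. Then
\begin{equation}\label{scales}
b\ge k^{23},\qquad k^2b=D+O(k^6).
\end{equation}
For $a\in\Z^d$, \emph{zone} $a$ is the block formed by the cells $ba+\{0,\dots,b-1\}^d$. Put
\begin{gather*}
B=\{u\in\Z^d:\|u\|\le k\},\qquad n=(k+d)b,\\
J=\left\lceil\frac{k^2+d}{k-d}\right\rceil=k+O(1),\qquad L=(b/p)^d .
\end{gather*}
The policy has $J$ rounds, in each of which the zone index of a squad or of a single agent changes by an element of $B$.

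\begin{lemma}\label{slots}
There is an $(n,k)$-family of slots that contains, for every zone $a$ and every $u\in B$, exactly $L$ slots from zone $a$ to zone $a+u$.
\end{lemma}

\begin{IEEEproof}
For each $u\in B$ we choose an offset $o_u\in\Z^d$, and start slots with velocity $bu/n$ on the berths of the cells $o_u+p\Z^d$. Let $\rho=4k+2\sqrt d$. Slots with the same $u$ stay at least $p>\rho$ apart.

Choose the offsets one at a time. Modulo $p\Z^d$, the difference between a slot for $u$ and a slot for $u'$ has the form $o_u-o_{u'}+\lambda(u-u')$. Since $u-u'$ is integral, we may take $0\le\lambda\le p$. An earlier offset therefore excludes only the residues of integer points within $\rho$ of a segment of length at most $2kp$. There are $O(k^dp)$ such points. All earlier offsets together exclude $O(k^{2d}p)$ residues. For large $C_1$ this is less than $p^d$, because $4(d-1)\ge2d$.
\end{IEEEproof}

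Every agent can compute this family, and its rides, from the common parameters.

\subsection{Squads}

The \emph{cross} of zone $a$ consists of the points of $\nu^{-1}\Z^d$ in that zone that lie on the $d$ coordinate lines through $ba$. It has at most $m:=d\nu b$ points and meets at most $db$ cells. Its spacing is $1/\nu=\theta\sigma\le R_c$. Thus any union of crosses is loose, and agents that fill the crosses of face-adjacent zones are connected.

The \emph{neighborhood} of zone $a$ consists of the zones $a+\{-3k,\dots,3k\}^d$. There are $Q=(6k+1)^d$ of them. Set
\[
S=2M_0p^dmQ=O(k^{5d}b),\qquad K=\lfloor M_0b^d/S\rfloor .
\]

The policy begins with a regrouping by zones that leaves the positions unchanged. The agents of zone $a$ are classified by the zone $a+\Delta$ of their goals, where $\|\Delta\|\le k^2+d$. Each class is divided into \emph{squads} of $S$ agents, with fewer than $S$ \emph{singles} left over. By the rounding property, the itinerary
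\begin{equation}\label{itinerary}
a+\lfloor j\Delta/J\rfloor,\qquad j=0,\dots,J,
\end{equation}
has all its steps in $B$. Singles will follow their itineraries, while squads will revise theirs.

A squad has an \emph{anchor} zone, initially $a$. It carries a \emph{bundle}, which is an ordered list of $S$ goals in one zone, initially the goals of its members. Bundles will be exchanged but never altered, so a bundle identifies its squad. A zone contains at most $M_0b^d$ goals, and hence at most $K$ bundles.

The members of a squad are numbered $1,\dots,S$. The first $mQ$ are its \emph{scouts}, and the others form its \emph{core}. The \emph{role} of a member consists of its number, anchor and bundle. The role of a single consists of its goal and itinerary.

We say that the team is \emph{in formation $j$} if the configuration is loose, each agent knows its role, and:
\begin{itemize}
\item[($F_1$)] At most $K$ squads have the same anchor. For each squad, the zone of its bundle minus its anchor is a sum of $J-j$ elements of $B$.
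\item[($F_2$)] Each core is in its anchor zone. Each squad has $m$ scouts in every zone of the neighborhood of its anchor, the offset of a scout being a fixed function of its number. Each single is in the $j$-th zone of its itinerary.
\end{itemize}

\begin{lemma}\label{load}
Under ($F_1$), the placement ($F_2$) puts at most $L$ scouts and singles, and at most $(M-\frac12)b^d$ agents altogether, in any zone.
\end{lemma}

\begin{IEEEproof}
A zone lies in the neighborhoods of at most $KQ$ squads, so it holds at most $KQm\le L/2$ scouts.

For given $j$ and $\Delta$, the zone in \eqref{itinerary} determines $a$. There are $O(k^{2d})$ values of $\Delta$, so a zone holds $O(k^{2d}S)=O(k^{7d}b)$ singles. By \eqref{scales}, the ratio of this number to $L$ is
\[
O(k^{11d}/b^{d-1})=O(k^{23-12d})=O(1/k),
\]
which is at most $1/2$ for large $k$.

Finally, a zone holds at most $KS\le M_0b^d$ core agents, and $L\le b^d/2$.
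\end{IEEEproof}

\subsection{Entering and Leaving the Formation}

\begin{lemma}\label{deliver}
In a loose configuration, let each agent hold a role addressed to a zone in the neighborhood of its own zone. Suppose that at most $(M-\frac12)b^d$ roles are addressed to any zone. A safe decentralized procedure of fixed duration $O(kb)$ puts the agents on sites so that each role is held by one agent in the zone of its address.
\end{lemma}

\begin{IEEEproof}
Choose an integer $C_2\ge3$ with $(M-\frac12)(1+6/C_2)^d\le M$. Group the zones into cubical tiles with $C_2k$ zones per side. Each address lies in the tile of its holder or in a tile that touches it. There are $2^d$ translates of the regular partition into blocks of $2\times\dots\times2$ tiles, and any two touching tiles share a block in one of them.

Regroup with each of these partitions in turn. Roles addressed to the current block are placed on sites in their address zones. All other roles stay in their tiles, on unused sites. There is always room, because every role placed in a tile has its address within $3k$ zones of that tile. The number of these roles is at most
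\[
(M-\tfrac12)b^d(C_2k+6k)^d\le M(C_2kb)^d,
\]
which is the number of sites in the tile. A delivered role stays in its zone, so after $2^d$ regroupings all roles are delivered.
\end{IEEEproof}

\subsection{One Round}

\begin{lemma}\label{round}
For $j<J$, a safe decentralized procedure of fixed duration $kb+O(b)$ takes the team from formation $j$ to formation $j+1$.
\end{lemma}

\begin{IEEEproof}
Consider the zones that contain a scout, and call their connected components under face adjacency \emph{clusters}. The neighborhood of each anchor lies in one cluster. Anchors in different clusters have disjoint neighborhoods, and so satisfy
\begin{equation}\label{far}
\|a-a'\|_\infty>6k .
\end{equation}
The round has four steps.

\emph{1) Connect.} Regroup by zones. A zone with a scout has at least $m$ agents. They fill its cross, and the rest take sites in cells that do not meet the cross. There is room by Lemma~\ref{load}, because $M(b^d-db)\ge(M-\frac12)b^d$ for large $b$. In the other zones, all agents take sites. The resulting configuration is loose.

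Each agent on a cross knows all roles in its zone, and the crosses of a cluster are connected. After one exchange, every agent on a cross knows its cluster and all squads in it.

\emph{2) Reassign.} Each cluster applies Lemma~\ref{lattice} to the list of its anchors and the list of the zones of its bundles. It uses $J-j$ steps in $B$, capacity $K$ and zero cost. The hypotheses hold by ($F_1$) and the bound on bundles per zone. Each squad receives the first step $u$ of its walk and the bundle at the end of the walk. Its new anchor is $a+u$.

At most $K$ squads of one cluster share a new anchor. By \eqref{far}, squads of different clusters never do. So ($F_1$) holds for $j+1$.

\emph{3) Board.} Regroup by zones again. This passes the data and decisions of each cluster to all agents in it. Each scout goes to the start of a slot with the step $u$ of its squad. Each single does the same with the next step of its itinerary. By Lemmas~\ref{slots} and~\ref{load}, they can all be given different slots. The core agents take the first sites of their zone, in a fixed order. This configuration is loose.

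\emph{4) Travel.} Scouts and singles follow their rides. For each cluster, let $X$ be the set of sites of its core agents. Let $Y$ consist of the appropriate numbers of first sites in its new anchor zones. These exist because $KS\le Mb^d$. All core agents of the cluster know $X$ and $Y$. The cells of the two sets are matched within $kb+\sqrt d\,(b-1)\le n-1$. The core agents execute the motion of Lemma~\ref{transport} with $\tau=k$, which takes time
\[
T(n,k)=kb+O(b)\le2kb .
\]
On arrival, a fixed rule allots the core roles to the sites of $Y$ in their anchor zones. Now ($F_2$) holds for $j+1$. All agents are on sites or berths, so the configuration is loose.

It remains to check safety in the last step. By Lemma~\ref{transport}, the rides and the core agents of any one cluster are safe together. This includes rides taken by agents of whom the cluster has never heard. By \eqref{far}, core agents of different clusters start at least $6kb$ apart, and each travels at most $2kb$. These cases cover all pairs of agents.

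The two regroupings take time $O(b)$, which gives the stated duration.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}}

Each zone initially holds at most $M_0b^d$ agents and hence forms at most $K$ squads. Together with \eqref{itinerary}, this gives ($F_1$) for $j=0$. Address each role to the zone prescribed by ($F_2$). By Lemmas~\ref{load} and~\ref{deliver}, the team reaches formation $0$ in time $O(kb)$. It then reaches formation $J$ by applying Lemma~\ref{round} $J$ times.

In formation $J$, each single is in the zone of its goal, and each anchor is the zone of its bundle. Member $i$ of a squad adopts the $i$-th goal of the bundle. Every goal is now held by exactly one agent, and lies in the neighborhood of that agent's zone. Since a zone contains at most $M_0b^d$ goals, Lemma~\ref{deliver} brings every goal into the possession of an agent in its own zone. A last regrouping by zones, with the goals as the new positions, completes the task. All agents then stop.

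Every stage is safe. Its duration is determined by the common parameters, so the clock keeps the team synchronized. By \eqref{scales}, the total time is
\[
J\,(kb+O(b))+O(kb)=k^2b+O(kb)=D+O(D^{24/25}).
\]
Returning to the original units proves the theorem. \hfill$\blacksquare$

\subsection{Notes on Communication and Switching}

Communication over more than one hop is needed only in Step 1 of each round, that is, at $J=O(D^{1/25})$ instants. If each of these exchanges takes at most a known time $\lambda$, the agents can wait on the crosses, and the completion time grows by $J\lambda$. All trajectories can be taken piecewise linear with finitely many pieces, so there is no Zeno behavior.

\section{Limits of the Guarantee}\label{s:limits}

A single agent may need time $D$, so the leading term in Theorem~\ref{main} is optimal in the worst case. It also cannot be replaced by the time of the best centralized solution.

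\begin{proposition}
Let $D>R_c+d_s$. For every deterministic policy under Assumptions~\ref{a1}--\ref{a3}, there is a two-agent instance on which it needs time at least $D-R_c$, although a central planner needs at most $d_s$.
\end{proposition}

\begin{IEEEproof}
Let $r_1(0)=g_2=0$ and $r_2(0)=De_1$. Consider two different choices of $g_1$, both of norm $D$ and within $d_s$ of $De_1$. A central planner simply moves agent $2$ to $g_1$.

Suppose that the policy completes both instances by time $T<D-R_c$. Then agent $1$ ends at $0$ and agent $2$ ends at $g_1$. A connection at time $t\le T$ would give $D\le t+R_c+(T-t)$, which is false. So agent $2$ moves identically in the two instances, a contradiction.
\end{IEEEproof}

\begin{proposition}
There is $\eta=\eta(d,\varepsilon)>0$ such that, for all large $D$, some instance satisfying Assumption~\ref{a1} has $\|r_i(0)-g_i\|=D$ for all $i$ and admits no safe motion of duration at most $(1+\eta)D$ that takes each agent $i$ to $g_i$.
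\end{proposition}

\begin{IEEEproof}
Let $h=(1+\varepsilon)d_s$ and $\eta\le1/16$. Let $\omega$ range over a maximal $(4h/D)$-separated subset of the unit sphere, and let $\rho$ range over the multiples of $h$ with $|\rho-D/2|\le\sqrt\eta D$. Place an agent at $\rho\omega$ with goal $(\rho-D)\omega$. Starts and goals are $h$-separated. For large $D$ there are $\Omega(\sqrt\eta\,(D/d_s)^d)$ agents.

Suppose that a motion of duration $T=(1+\eta)D$ exists. At time $T/2$, every agent is within $T/2$ of both its start and its goal. By the parallelogram law, it is within $\frac12\sqrt{T^2-D^2}\le\sqrt\eta D$ of their midpoint. All agents thus lie in a ball of radius $2\sqrt\eta D$ about the origin. This ball holds only $O(\eta^{d/2}(D/d_s)^d)$ agents. Since $d\ge2$, this is impossible for small $\eta$.
\end{IEEEproof}

The last result concerns $\varepsilon=0$. It is a qualitative unlabeled analogue of the lower bound in \cite{Demaine}. We use the following classical fact \cite{FejesToth}. In a $1$-separated planar set, every Voronoi region has area at least $\sqrt3/2$. Equality holds only for a regular hexagon circumscribed about the disc of radius $1/2$ around the point.

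\begin{proposition}
Let $d=2$ and $d_s=1$. For every $T$ there are finite $1$-separated sets, matched within $2$, that are not joined by any safe motion of duration $T$.
\end{proposition}

\begin{IEEEproof}
Let $\Lambda$ be the hexagonal lattice of minimum distance one, and let $\Lambda'$ be its rotation by a right angle. Note that $\Lambda\not\subseteq\Lambda'$. Let $X_\rho$ be the part of $\Lambda$ in the disc of radius $\rho$. The Voronoi regions of the two lattices have equal areas, so any $j$ regions of $\Lambda$ meet at least $j$ regions of $\Lambda'$. By Hall's theorem, $X_\rho$ is matched within $2$ to some $Y_\rho\subset\Lambda'$. Suppose that time $T$ suffices for all $\rho$. Constants below may depend on $T$.

At all times, every point of the disc of radius $\rho-1$ is within $T+1$ of an agent. Hence an agent that starts within radius $\rho-2T-3$ always has its Voronoi region within $T+2$ of itself, and inside the disc of radius $\rho$. Comparing areas, the excesses of these regions over $\sqrt3/2$ sum to $O(\rho)$ at each time.

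Average over the points $a\in\Lambda$ with $\|a\|\le\rho/2$. For one of them, the total excess of the agents starting within $\rho^{1/4}$ of $a$, integrated over $[0,T]$, is $O(\rho^{-1/2})$. Translate by $-a$ and let $\rho\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a safe motion of all of $\Lambda$ with speeds at most one.

The area of each Voronoi region depends continuously on finitely many agents. In the limit, every region therefore has area $\sqrt3/2$ at all times. So the configuration is always congruent to $\Lambda$. Pairwise distances then vary continuously in a discrete set and are constant. The map from initial to final positions is thus an isometry with bounded displacement, that is, a translation. But all differences of final positions belong to $\Lambda'$. This gives $\Lambda\subseteq\Lambda'$, a contradiction.
\end{IEEEproof}

\section{Concluding Remarks}\label{s:end}

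Under Assumptions~\ref{a1}--\ref{a3}, neither collision avoidance nor near-contact communication changes the worst-case completion time of interchangeable robots in free space to first order. This holds for every team size and every fixed positive clearance.

The result is asymptotic. The constants are very large, and we have not optimized the exponent $24/25$. The policy is a timed protocol with memory rather than a static feedback law. It also moves agents that are already near their goals, so it does not minimize the total distance traveled. Open questions include the true order of the additive term, and whether the leading constant one survives without a common bound $D$, with bounded message sizes, or with bounded acceleration.

\end{document}
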